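# Degree Thresholds for the Identifiability of Acyclic Polynomial Networks with Long Memory and Full Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully measured acyclic polynomial network, a node function cannot be identified if the in-neighbors of the node are not reached by vertex-disjoint paths from excited nodes. Some polynomial, possibly with additional delays, can then be added to it without changing any measurement. We ask for the least degree of such a polynomial. For generic networks of degree $d\ge2$ and sufficiently long memory $m$ whose sources are excited, there are exactly two regimes. If one in-neighbor is separated from the excitations by the others, the least degree is $d^{\ell}$, where $\ell$ is a path length. Otherwise it is $m\,d^{\kappa}\log d$, up to factors depending only on the graph, where $\kappa$ is a rational number given by longest families of vertex-disjoint paths. Consequently, for fixed $d\ge 2$ and long memory, generic identifiability among networks of degree at most $d$ holds if and only if the sources and the so-called dources are excited.

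**Index Terms.** Network identifiability, polynomial systems, elimination.

## I. Introduction

Conditions for network identifiability tell us where excitations must be placed for the measurements to determine the local dynamics. For linear networks with full measurements, generic identifiability is equivalent to the existence of vertex-disjoint paths from excited nodes to the in-neighbors of every node (see [2], in dual form). Additive nonlinear networks were studied in [3], [4].

Vizuete and Hendrickx [1] proved that the path condition is sufficient for non-additive directed acyclic graphs (DAGs). They also proved that it is necessary in the class of polynomials. When it fails, implicitization over a long enough time window gives a polynomial that vanishes on the outputs of the in-neighbors. Their argument does not control the degree of this polynomial. Polynomial models are usually fitted with a small degree, however, and an ambiguity of higher degree does not belong to such a model class. How nonlinear must an ambiguity be, if it may use arbitrarily many delays?

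We answer this question for generic DAGs of degree $d\ge2$ and long memory $m$ with excited sources. Theorem 1 gives the least degree exactly in one regime, and up to constant factors, jointly in $d$ and $m$, in the other. Theorem 2 deduces a necessary and sufficient condition for identifiability with bounded degree and long memory. This condition is local and has a unique minimal excitation set. Thus the path condition, which is necessary both for degree one and for unrestricted degree, is not necessary for any fixed degree in between.

Dources were introduced in [5], where their excitation is shown to be necessary in linear networks. Upper bounds that trade order against degree by counting dimensions are known in differential elimination [6], and our upper bound is a weighted version of that method. Degree lower bounds are known for annihilators of particular finite families of polynomials [7]. Here we need lower bounds that hold for all time windows and respect both the graph and time invariance, and we know of no earlier result of this kind. We borrow the use of low-support monomials from identity testing [8], repeated roots from coding theory [9], and minimal polynomial bases from [10]. The use of time variation to make repeated coefficients independent is familiar from structural controllability [11].

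## II. Problem formulation

### A. Model class

Let $G$ be a weakly connected DAG on $V=\{1,\dots,n\}$, $n\ge2$, numbered in topological order. We write $\mathcal N_j$ for the in-neighbors of $j$ and $\mathcal N^e$ for the excited nodes. Following [1],

$$y_j^t=u_j^{t-1}+\Phi_j\big(y_k^{t-a}:\ k\in\mathcal N_j,\ 0\le a\le m\big),\qquad t\in\mathbb Z, \tag{1}$$

where $u_j=0$ for $j\notin\mathcal N^e$. The graph is known and all nodes are measured, so every output is known as a function of the excitations. By choosing the excitations in topological order, we can give the excited nodes arbitrary output sequences.

Let $\mathcal P_{d,m}$ be the vector space of networks $\Phi=(\Phi_j)$ of memory $m$ whose node functions are real polynomials of total degree at most $d$. "Generic" and "almost every" refer to Lebesgue measure on $\mathcal P_{d,m}$.

**Definition 1 (Identifiability).** Let $\bar d\ge d$ and $\mathcal F_{\bar d}=\bigcup_{m'}\mathcal P_{\bar d,m'}$. A network $\Phi\in\mathcal P_{d,m}$ is *identifiable in* $\mathcal F_{\bar d}$ if no other element of $\mathcal F_{\bar d}$ gives the same outputs for all excitations.

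### B. Ambiguity degree

**Definition 2 (Ambiguity degree).** A nonzero polynomial in finitely many variables $y_j^t$, $j\in\mathcal N_i$, $t\in\mathbb Z$, is *invisible at $i$* if it vanishes for all excitations. The least degree of an invisible polynomial is denoted by $\omega_i(\Phi)$, with value $\infty$ if there is none. We set $\omega_i(d,m)=\sup_{\Phi\in\mathcal P_{d,m}}\omega_i(\Phi)$.

**Lemma 1.** *A network $\Phi$ is identifiable in $\mathcal F_{\bar d}$ if and only if $\omega_i(\Phi)>\bar d$ for every $i$.*

*Proof.* If $\tilde\Phi$ gives the same outputs, each $\tilde\Phi_i-\Phi_i$ is zero or invisible. Conversely, an invisible $H$ can be shifted in time so that it is causal. Replacing $\Phi_i$ by $\Phi_i+\varepsilon H$ then changes no output. ∎

For small $\varepsilon$ this replacement removes no edge, so the lemma also holds if every edge is required to be active, as in [1].

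**Lemma 2.** *Almost every $\Phi\in\mathcal P_{d,m}$ satisfies $\omega_i(\Phi)=\omega_i(d,m)$. Moreover, suppose that for each finite time window some $\Phi\in\mathcal P_{d,m}$ has no invisible polynomial of degree at most $\bar d$ in that window. Then $\omega_i(d,m)>\bar d$.*

*Proof.* Fix a window and a degree bound. Substituting the outputs into $H$ is a linear map between finite-dimensional spaces, and its matrix is polynomial in $\Phi$. If it is injective for one $\Phi$, it is injective for almost every $\Phi$. Both claims follow because there are countably many windows and degrees. ∎

## III. Graph conditions and main results

We fix a node $i$ and, except in Theorem 2, assume that all sources are excited. The *path condition* holds at $i$ if there are $|\mathcal N_i|$ vertex-disjoint paths from $\mathcal N^e$ to $\mathcal N_i$. Paths of length zero are allowed.

**Definition 3 (Shielded nodes).** A node is *open* if it is reached from an excited node by a path that avoids $\mathcal N_i$, endpoints included. An unexcited node with no open in-neighbor is *shielded*.

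Every in-neighbor of a shielded node is shielded or belongs to $\mathcal N_i$. We can therefore define the depth of a shielded node by

$$\operatorname{dep}(j)=1+\max\{\operatorname{dep}(k):k\in\mathcal N_j\setminus\mathcal N_i\},\qquad\max\emptyset=0.$$

It is the length of a longest path from $\mathcal N_i$ to $j$ with no interior node in $\mathcal N_i$. If $i$ has shielded in-neighbors, $\ell_i$ denotes their smallest depth.

For a set $U$ of unexcited nodes, let $\partial U$ be the set of their in-neighbors outside $U$, and put

$$\bar U=U\cup\partial U,\qquad \delta(U)=|\bar U\cap\mathcal N_i|-|\partial U|.$$

**Definition 4 (Bottleneck exponent).** A *linking* of $U$ is a family of vertex-disjoint paths in $\bar U$, one starting at each node of $\partial U$, all ending in $\mathcal N_i$. The paths may pass through $\mathcal N_i$. The set $U$ is a *bottleneck* if it has a linking and $\delta(U)>0$. If $\operatorname{len}(U)$ is the largest total number of edges in a linking of $U$, we define

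$$\kappa_i=\min_{U\text{ bottleneck}}\frac{\operatorname{len}(U)}{\delta(U)}.$$

Lemma 3 will show that a bottleneck exists whenever the path condition fails.

**Theorem 1.** *Consider a fully measured DAG whose sources are excited, a node $i$, and $d\ge2$.*

1. *If the path condition holds at $i$, then $\omega_i(d,m)=\infty$ for every $m$.*
2. *If $i$ has a shielded in-neighbor, there is $m_1(G,d)$ such that $\omega_i(d,m)=d^{\ell_i}$ for all $m\ge m_1(G,d)$.*
3. *In the remaining case, there are positive constants $c,C,m_0$, depending only on $G$, such that for all $d\ge2$ and $m\ge m_0$,*
$$c\,m\,d^{\kappa_i}\log d\ \le\ \omega_i(d,m)\ \le\ C\,m\,d^{\kappa_i}\log d.$$

The first case is the polynomial version of [1, Theorem 1] and is included for completeness.

A *dource* [5] is a non-source node $j$ that has an out-neighbor $i$ with $\mathcal N_j\subseteq\mathcal N_i$.

**Theorem 2.** *Consider a fully measured DAG and $2\le d\le\bar d<d^2$. There is $m_2(G,d)$ such that the following holds for $m\ge m_2(G,d)$. If all sources and dources are excited, almost every network in $\mathcal P_{d,m}$ is identifiable in $\mathcal F_{\bar d}$. Otherwise, none is.*

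Both theorems are proved at the end of Section VI.

**Example 1.** Let one excited source feed $M\ge2$ paths of length $L$ that share only the source, and let their ends be the in-neighbors of $i$. Then $\kappa_i=L/(M-1)$, so every positive rational number occurs as an exponent. The diamond in [1, Fig. 3] has ambiguity degree $\Theta(md\log d)$.

**Example 2.** The DAG in [1, Fig. 4] has excited nodes $1,2$, edges $1\to3$, $1\to4$, $2\to4$, $2\to5$, $4\to6$, and $\mathcal N_7=\{3,5,6\}$. Up to adding node 7, its only bottleneck is $\{3,4,5,6\}$, with $\delta=1$. A longest linking is $1\to4\to6$, $2\to5$. Hence $\omega_7(d,m)=\Theta(md^3\log d)$.

## IV. Bottlenecks and the upper bound

Put $\Gamma(U)=\bar U\setminus\mathcal N_i$, so that $\delta(U)=|U|-|\Gamma(U)|$. An *assignment* of $U$ is an injection $\mu:U\to\bar U$ with $\mu(j)\in\mathcal N_j\cup\{j\}$. Its length $|\mu|$ is the number of nodes with $\mu(j)\ne j$. It is *complete* if its image contains $\Gamma(U)$, in which case it takes exactly $\delta(U)$ values in $\mathcal N_i$.

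Linkings correspond to complete assignments of the same length. Given a linking, map each node of $U$ on a path to its predecessor, and every other node of $U$ to itself. Conversely, the edges $\mu(j)\to j$ with $\mu(j)\ne j$ form disjoint paths. They start in $\partial U$ by injectivity and end in $\mathcal N_i$ by completeness. Unused nodes of $\partial U$ lie in $\mathcal N_i$ and give paths of length zero.

**Lemma 3.** *If the path condition fails at $i$, a bottleneck exists, and every set $U$ of unexcited nodes has an assignment with $|\mu|\ge\kappa_i\,|\mu(U)\cap\mathcal N_i|$.*

*Proof.* Given $U$, choose $U'\subseteq U$ maximizing $\delta$. Regard $\Gamma(S)$ as the neighborhood of $S$ in the bipartite graph that joins $j$ to $(\mathcal N_j\cup\{j\})\setminus\mathcal N_i$.

Maximality gives $|\Gamma(S)\setminus\Gamma(U')|\ge|S|$ for $S\subseteq U\setminus U'$. Also, any $q$ elements of $\Gamma(U')$ have at least $q$ neighbors in $U'$, since otherwise removing these neighbors would increase $\delta$. Hall's theorem [12] gives a matching of $U\setminus U'$ into $\Gamma(U)\setminus\Gamma(U')$, and a matching $\psi:\Gamma(U')\to U'$.

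From each node of $\partial U'$, apply $\psi$ until $\mathcal N_i$ is reached. By injectivity these sequences are disjoint and never meet a fixed point of $\psi$. By acyclicity they terminate. Thus $U'$ has a linking.

By Menger's theorem, some set $Z$ with $|Z|<|\mathcal N_i|$ meets all paths from $\mathcal N^e$ to $\mathcal N_i$. Take for $U$ the nodes with a path to $\mathcal N_i$ avoiding $Z$. They are unexcited, $\partial U\subseteq Z$, and

$$\delta(U)\ge|\mathcal N_i\setminus Z|-|Z\setminus\mathcal N_i|>0.$$

The corresponding $U'$ is a bottleneck.

For arbitrary $U$, either $\delta(U')=0$ or $U'$ is a bottleneck. In both cases $U'$ has a complete assignment of length at least $\kappa_i\delta(U')$. Extend it by the first matching, whose values lie outside $\bar U'\cup\mathcal N_i$. ∎

**Proposition 1.** *If the path condition fails at $i$, every $\Phi\in\mathcal P_{d,m}$ with $d\ge2$ and $m\ge1$ satisfies $\omega_i(\Phi)\le Cmd^{\kappa_i}\log d$, where $C$ depends only on $G$.*

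*Proof.* Let $U$ attain $\kappa_i$, and let $\mu$ be a longest complete assignment. Write $b=|\partial U|$ and $\delta=\delta(U)$. Duality for the assignment problem [12] gives real numbers $\tau_j,\sigma_k$, independent of $d$ and $m$, such that:

- $\tau_j\ge\sigma_j$ and $\tau_j\ge\sigma_k+1$ for $j\in U$, $k\in\mathcal N_j$, with equality in the constraint corresponding to $\mu(j)$;
- $\sigma_k\le0$ for $k\in\bar U\cap\mathcal N_i$, with equality if $k\notin\mu(U)$.

Consider the polynomial ring in the variables $y_k^t$, $k\in\bar U$, $-m\le t<L$, and give $y_k^t$ the weight $d^{\sigma_k}$. For $j\in U$ and $0\le t<L$, the polynomial $y_j^t-\Phi_j$ has weighted degree at most $d^{\tau_j}$. These polynomials are part of a triangular system of coordinates, so each is a nonzerodivisor modulo any subset of the others. Let $J$ be the ideal they generate.

For an ideal $I$, let $h_I(x)$ be the dimension, modulo $I$, of the polynomials of weighted degree at most $x$, with $h_I(x)=0$ for $x<0$. For a positive integer $\Lambda$, put

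$$\hat h_I=\frac1\Lambda\int_0^\infty h_I(x)e^{-x/\Lambda}\,dx.$$

For $I=0$ this is the product of $(1-e^{-w/\Lambda})^{-1}$ over the weights $w$ of the variables. If $f$ is a nonzerodivisor modulo $I$ of weighted degree at most $w$, then $h_{I+(f)}(x)\le h_I(x)-h_I(x-w)$. Hence $\hat h_{I+(f)}\le(1-e^{-w/\Lambda})\hat h_I$.

Apply this to all the generators of $J$, and pair the generator $(j,t)$ with the variable $y^t_{\mu(j)}$. A pair contributes $1$ if $\mu(j)=j$. Otherwise it contributes at most $d$, because $1-e^{-dx}\le d(1-e^{-x})$. There remain $bL$ variables of weight $1$ and at most $nm$ variables with $t<0$. Let $\sigma=\max_k|\sigma_k|$. Using $(1-e^{-x})^{-1}\le1+1/x$, we obtain

$$\hat h_J\le d^{|\mu|L}(2\Lambda)^{bL}(2d^\sigma\Lambda)^{nm}.$$

Since $h_J$ is nondecreasing,

$$h_J(nL\Lambda)\le e^{nL}\hat h_J\le\big(6^nd^{|\mu|}\Lambda^b\big)^L(2d^\sigma\Lambda)^{nm}. \tag{2}$$

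There are $\Lambda^{(b+\delta)L}$ monomials in the $y_k^t$, $k\in\bar U\cap\mathcal N_i$, $0\le t<L$, with all exponents below $\Lambda$. Their degrees and weighted degrees are at most $nL\Lambda$. Choose

$$\Lambda=\big\lceil(2\cdot6^nd^{|\mu|})^{1/\delta}\big\rceil,\qquad L=1+\big\lceil nm\log_2(2d^\sigma\Lambda)\big\rceil.$$

The number of monomials then exceeds (2), so a nonzero combination of them belongs to $J$. It is invisible because the nodes of $U$ are unexcited. Its degree is $O(md^{\kappa_i}\log d)$. ∎

## V. Lower bound without shielded in-neighbors

### A. Gated filters and quadratic networks

For positive integers $r,h$ and $1\le l\le r$, define

$$A_l(s)=(s+1)^h\prod_{\substack{1\le l'\le r\\ l'\ne l}}(s-l')^h=\sum_{a=0}^{rh}A_{l,a}s^a.$$

Given sequences $w$ and $x$ indexed by $g\in\mathbb Z$, put

$$\zeta_l^g=w^g\sum_{a=0}^{rh}A_{l,a}\,x^{g-a}. \tag{3}$$

**Lemma 4.** *Let $f$ be a polynomial in the variables $\zeta_l^g$ that contains a monomial of degree at most $h$. For some $w\in\{0,1\}^{\mathbb Z}$, substituting (3) into $f$ gives a polynomial in $x$ that contains a squarefree monomial.*

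*Proof.* Take a monomial of $f$ of degree $k\le h$, and let $S$ be the set of indices $g$ occurring in it. Let $w$ be the indicator of $S$. Setting $\zeta^g_l=0$ for $g\notin S$ in the degree-$k$ part of $f$ leaves a nonzero form $F$. Write (3), for $g\in S$, as $\zeta=\sum_tb_tx^t$ with $b_t\in\mathbb R^{r|S|}$.

We claim that more than $h$ of the vectors $b_t$ lie outside any given hyperplane $z^\perp$. The numbers $z\cdot b_t$ are the coefficients of

$$\sum_lz_l(s)A_l(s),\qquad z_l(s)=\sum_{g\in S}z_l^gs^{-g}.$$

By the Vandermonde determinant, a nonzero Laurent polynomial with at most $h$ terms has no nonzero root of multiplicity $h$ or more. Choose $l$ with $z_l\ne0$. The sum is then not divisible by $(s-l)^h$, so it is nonzero. It is divisible by $(s+1)^h$, so it has more than $h$ terms. This proves the claim.

The directions along which a nonconstant form has zero derivative make up a proper subspace. We can therefore choose distinct $t_1,\dots,t_k$ successively so that $\partial_{b_{t_1}}\cdots\partial_{b_{t_k}}F\ne0$. This number is the coefficient of $x^{t_1}\cdots x^{t_k}$ after substitution. ∎

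**Proposition 2.** *Suppose that $i$ has no shielded in-neighbor. If $d\ge2$ and $m\ge9|\mathcal N_i|h+3$ for a positive integer $h$, then $\omega_i(d,m)>h$.*

*Proof.* Use $r=3|\mathcal N_i|$ filters, indexed by pairs $(j,p)$ with $j\in\mathcal N_i$ and $p\in\{0,1,2\}$. Define a signal $v$ by $v^{3g}=w^g$, $v^{3g-1}=x^g$ and $v^{3g+1}=0$. Impose $v$ at the excited open nodes, and let every other open node copy an open in-neighbor. Each unexcited $j\in\mathcal N_i$ has an open in-neighbor, so it can compute

$$y_j^t=\sum_{p=0}^2v^{t-p}\sum_{a=0}^{rh}A_{(j,p),a}\,v^{t-p-1-3a}.$$

Impose the same expression at the excited nodes of $\mathcal N_i$. Only the term with $p\equiv t\pmod3$ survives, so $y_j^{3g+p}=\zeta_{(j,p)}^g$. By Lemma 4, no polynomial of degree at most $h$ is invisible. ∎

**Example 3.** Consider a single source followed by at least two layers of width $M$, with consecutive layers fully connected. The path condition requires at least $M$ excitations. By Proposition 2, exciting the source alone gives generic identifiability in $\mathcal F_d$ whenever $d\ge2$ and $m\ge9Md+3$.

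### B. An auxiliary monomial network

In the rest of this section we assume case 3 of Theorem 1. Write $\kappa_i=K/D$ with positive integers $K,D$, and set $T=K+nD$. We first obtain the factor $d^{\kappa_i}$ in an auxiliary network where each node carries $T$ signals.

A *slot* is a pair $(j,p)$ with $j\in V$ and $p\in\{0,\dots,T-1\}$, where $p$ is read modulo $T$. Let $O$ be the set of slots of the nodes in $\mathcal N_i$. Let $W(s)$ be the nilpotent matrix, indexed by slots, whose only nonzero entries are

$$W_{(j,p),(k,p+a)}=\xi_{j,p,k,a}\,s^a,\qquad j\notin\mathcal N^e,\ k\in\mathcal N_j,\ 0\le a\le D.$$

Let $\alpha(s)$ be the submatrix of $(\mathrm{Id}-W(s))^{-1}$ with rows in $O$ and columns at the slots of excited nodes.

We recall Forney's minimal basis theorem [10]. Every subspace of $\mathbb Q(s)^r$ is the row space of a polynomial matrix that has a polynomial right inverse and whose leading row coefficients form a matrix of full row rank.

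**Lemma 5.** *There are positive integers $\xi_{j,p,k,a}$ and a constant $C_1$ with the following property. For every sufficiently large integer $B$, the lattice $\{z\in\mathbb Z^O:z\alpha(B)=0\}$ has an injective linear map $\phi$ into some $\mathbb Z^q$ with $\|\phi(z)\|_1\le C_1B^{-K}\|z\|_1$.*

*Proof.* We first choose $\xi$ so that no nonzero polynomial row vector $z(s)$ of degree below $K$ satisfies $z\alpha=0$. Extend such a $z$ by zero outside $O$, and put $\lambda=z(\mathrm{Id}-W)^{-1}$. Then $\lambda$ vanishes at excited slots and has degree below $T$.

Fix a residue $\theta$ modulo $T$. Let $\lambda(k,\nu)$ be the coefficient of $s^\nu$ in $\lambda_{(k,\theta+\nu)}$, which is zero unless $k$ is unexcited and $0\le\nu<T$. The identity $z=\lambda(\mathrm{Id}-W)$ gives

$$\lambda(k,\nu)-\sum_{\substack{j\notin\mathcal N^e\\ k\in\mathcal N_j}}\sum_{a=0}^D\xi_{j,\theta+\nu-a,k,a}\,\lambda(j,\nu-a)=0 \tag{4}$$

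for all $k$ and $\nu\ge0$, except when $k\in\mathcal N_i$ and $\nu<K$.

We check Hall's condition for matching the unknowns to the equations. Take a set of unknowns containing $n_j>0$ unknowns at each node $j$ of a set $U$, and take $\mu$ from Lemma 3. Before the exceptional equations are removed, the chosen unknowns at $j$ occur in at least $n_j$ equations at $\mu(j)$. If $\mu(j)\ne j$ they occur in at least $n_j+D$, since $|X+\{0,\dots,D\}|\ge|X|+D$ for a nonempty finite set $X$ of integers. The number of equations (4) that are met is thus at least

$$\sum_jn_j+D|\mu|-K|\mu(U)\cap\mathcal N_i|\ \ge\ \sum_jn_j.$$

So a matching of all the unknowns exists. For fixed $\theta$, each $\xi$ occurs in at most one entry of the system, and each unknown has at most one coefficient equal to $1$. Different matchings therefore give different monomials in $\xi$, and some maximal minor is a nonzero polynomial. Choose positive integers $\xi$ at which these $T$ minors, one for each $\theta$, are nonzero. Then (4) forces $\lambda=0$ and $z=0$.

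Now let $Z(s)$ be a minimal basis of the left kernel of $\alpha(s)$, with polynomial right inverse $Z^+(s)$. Its row degrees $\nu_l$ are at least $K$. For large $B$, the matrices $\alpha(B)$ and $\alpha(s)$ have the same rank. Every lattice vector is then $z=aZ(B)$ with $a=zZ^+(B)$. Since $\operatorname{diag}(B^{-\nu_l})Z(B)$ tends to a matrix of full row rank, $\|z\|_1\ge c'B^K\|a\|_1$ for a constant $c'>0$. Take $\phi(z)=q_0a$, where $q_0$ is a common denominator of the coefficients of $Z^+$. ∎

Fix these $\xi$ and a large $B$. Use $r=|O|$ filters in (3), indexed by $O$. The auxiliary network is

$$Y_o^g=(1+\zeta_o^g)\,v_o^g\prod_{o'}\big(Y_{o'}^g\big)^{W_{o,o'}(B)},\qquad g\in\mathbb Z. \tag{5}$$

Here $\zeta_o^g=0$ for $o\notin O$, and $v_o^g$ is a free input at excited slots and equals $1$ elsewhere.

**Lemma 6.** *Let $\mathcal H$ be a finite-dimensional space of polynomials in the $Y_o^g$, $o\in O$, of degree at most $hB^K/(4C_1)$. There are $\eta>0$ and finitely many inputs $(v,w,x)$, with $w\in\{0,1\}^{\mathbb Z}$ and $x\in\{0,\eta\}^{\mathbb Z}$, such that no nonzero $H\in\mathcal H$ vanishes on all the corresponding outputs of (5).*

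*Proof.* Let $0\ne H\in\mathcal H$. Under (5), a monomial with exponent vector $z=(z^g)_g$ becomes a polynomial in $\zeta$ times the monomial in $v$ with exponents $(z^g\alpha(B))_g$. Group the monomials of $H$ according to these exponents of $v$. Let $H_0$ be one nonzero group, and let $z_0$ be one of its exponent vectors.

The map $a(z)=(\phi(z^g-z_0^g))_g$ is affine and injective on the exponent vectors of $H_0$. Its values are integer vectors with $\|a(z)\|_1\le h/2$. Choose a value $a^*$ of largest norm and set

$$P(z)=\prod_l\ \prod_{\substack{b\in\mathbb Z,\ |b|\le|a_l^*|\\ b\ne a_l^*}}\big(a_l(z)-b\big).$$

This polynomial has degree at most $2\|a^*\|_1\le h$. If $P(z)\ne0$, each coordinate satisfies $a_l(z)=a_l^*$ or $|a_l(z)|>|a_l^*|$. By maximality, $P$ is nonzero at exactly one exponent vector of $H_0$.

Substitute the operators $Y_o^g\,\partial/\partial Y_o^g$ into $P$ and apply the result to $H_0$. Its value at $Y=\mathbf 1$ is nonzero, so $H_0$ vanishes to order at most $h$ there. For $v=\mathbf 1$, the map $\zeta\mapsto(Y^g_o)_{o\in O}$ sends $0$ to $\mathbf 1$ and has a unitriangular Jacobian there. Hence $H_0$, as a polynomial in $\zeta$, contains a monomial of degree at most $h$. By Lemma 4, for some Boolean $w$, the polynomial $H(Y)$ in $(v,x)$ contains a monomial that is squarefree in $x$.

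It follows that the functionals

$$H\mapsto\partial_{x^{t_1}}\cdots\partial_{x^{t_k}}H(Y)\big|_{x=0},$$

with distinct $t_1,\dots,t_k$, real $v$ and Boolean $w$, span the dual of $\mathcal H$. Select a basis among them, and replace the derivatives by forward difference quotients of step $\eta$. For small $\eta$ we still have a basis. It uses only finitely many evaluations, all with $x\in\{0,\eta\}^{\mathbb Z}$. ∎

### C. Time-invariant realization

We now approximate (5) by networks of the form (1). Each output will be a discrete label plus a small multiple of a signal of (5). The labels provide a clock and store on the order of $\log d$ past bits each. This storage produces the factor $\log d$.

**Proposition 3.** *In case 3 of Theorem 1, $\omega_i(d,m)\ge cmd^{\kappa_i}\log d$ for all $d\ge2$ and $m\ge m_0$, where $c>0$ and $m_0$ depend only on $G$.*

*Proof.* Proposition 2 covers any bounded range of $d$, so we assume that $d$ and $m$ exceed constants depending on $G$. The row sums of $W(B)$ are at most $C_2B^D$ for a constant $C_2$. Let $R,B,N,h$ be the largest integers such that

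$$6T4^R\le d/2,\qquad 32TC_2B^D\le d/2,\qquad (N+n)T\le m,\qquad rh<RN. \tag{6}$$

Then $\bar d:=\lfloor hB^K/(4C_1)\rfloor\ge cmd^{\kappa_i}\log d$.

Represent $Y^g_{(j,p)}$ by the sample of node $j$ at time $t=(g+j)T+p$, and call $g$ its *frame*. Fix a finite time window. Let $\mathcal H$ consist of the polynomials of degree at most $\bar d$ in the samples of $\mathcal N_i$ in that window. Take $\eta$ and the finitely many inputs given by Lemma 6.

*Labels.* Put $b^g=w^g+2x^g/\eta\in\{0,1,2,3\}$. For $0<\rho<1/4$, the label of the sample at time $t=(g+j)T+p$ is

$$\gamma_j^t=\begin{cases}4p+\sum_{a=0}^{R-1}\rho^a\,b^{g-aN}&\text{if $j$ is open},\\ 4p&\text{otherwise.}\end{cases}$$

Labels take at most $T4^R$ values. Each determines $p$. Since $3\rho/(1-\rho)<1$, the label of an open node also determines its $R$ symbols $b^{g-aN}$.

Write $y_j^t=\gamma_j^t+\varepsilon\tilde y_j^t$. At excited nodes we impose this signal, with $\tilde y$ given by (5). In the estimates below, $\rho$ is fixed, $\varepsilon\to0$, and $\tilde y$ is assumed bounded; the induction at the end justifies this assumption.

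*Decoding.* By Hermite interpolation with zero derivatives, any function of a label can be obtained from the sample, with error $O(\varepsilon^2)$, by a polynomial of degree below $2T4^R$.

To recover $\tilde y$ with a degree independent of $R$, observe that at an open node

$$\gamma_k^t-\rho\gamma_k^{t-NT}=4(1-\rho)p+b^g-\rho^Rb^{g-RN}.$$

At other nodes the last two terms are absent. These differences take at most $16T$ values in total. Let $\Pi$ be a polynomial of degree below $32T$ with $\Pi=0$ and $\Pi'=1$ at all these values. Then

$$\varepsilon^{-1}\Pi\big(y_k^t-\rho y_k^{t-NT}\big)=\tilde y_k^t-\rho\tilde y_k^{t-NT}+O(\varepsilon). \tag{7}$$

*Node functions.* For each unexcited $j$, fix an in-neighbor $k$, open if possible. If $j$ is open or belongs to $\mathcal N_i$, then $k$ is open. The sample $y_k^{t-(j-k)T}$ has the same $g$ and $p$ as $y_j^t$. From it we decode approximations $\hat\gamma$ of $\gamma_j^t$ and $\hat\chi_p$ of the indicator that $t\equiv p\pmod T$. Define

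$$\Phi_j=\hat\gamma+\varepsilon\sum_{p=0}^{T-1}\hat\chi_p\,\Psi_{j,p}.$$

Here $\Psi_{j,p}$ is the right-hand side of (5) for $o=(j,p)$, with two substitutions. Each $Y_{o'}^g$ is replaced by the left-hand side of (7) for the corresponding sample. If $j\in\mathcal N_i$, the quantities $w^g,x^g,\dots,x^{g-rh}$ are replaced by their values decoded from the labels of $k$ in frames $g,\dots,g-N+1$. These labels contain all of them because $rh<RN$.

The delays in $\Psi_{j,p}$ are those that apply when $t\equiv p$. They do not depend on $g$ and lie between $1$ and $(N+n)T$. Thus $\Phi_j$ is time-invariant. Its degree is at most $6T4^R+32TC_2B^D$, so $\Phi\in\mathcal P_{d,m}$ by (6).

*Limits.* By induction in topological order, every $\tilde y_j^t$ converges as $\varepsilon\to0$. The limits satisfy (5) with $Y_{o'}^g-\rho Y_{o'}^{g-N}$ in place of $Y_{o'}^g$ on the right. As $\rho\to0$, they converge to the solution of (5).

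Injectivity of a finite evaluation matrix is an open condition. Choosing first $\rho$ and then $\varepsilon$ small, we obtain a network for which no nonzero element of $\mathcal H$ vanishes on $\tilde y$ for all the selected inputs. The nodes of $\mathcal N_i$ are not open, so their labels do not depend on the input. Passing from $\tilde y$ to $y$ is therefore a fixed invertible affine change of variables, which preserves degrees. Lemma 2 gives $\omega_i(d,m)>\bar d$. ∎

**Remark 1 (Computing the exponent).** The proof uses the value of $K/D$ only to match the unknowns of (4). In case 3, this matching exists for $K/D\le\kappa_i$ by Lemma 3, and cannot exist for $K/D>\kappa_i$ by Proposition 1. Since $\operatorname{len}(U)$ and $\delta(U)$ are at most $n$, the exponent is found by at most $n^2$ bipartite matching tests of polynomial size.

## VI. Shielded in-neighbors

**Proposition 4.** *If $i$ has a shielded in-neighbor and $d\ge2$, then $\omega_i(d,m)\le d^{\ell_i}$ for all $m$, with equality for all sufficiently large $m$.*

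*Proof.* By induction on depth, the output of a shielded node $j$ is a polynomial of degree at most $d^{\operatorname{dep}(j)}$ in the outputs of $\mathcal N_i\setminus\{j\}$. This proves the upper bound.

*Construction.* Give each unexcited node $j$ a parent $j^-\in\mathcal N_j$. Choose an open parent if possible. Otherwise choose a parent outside $\mathcal N_i$ of largest depth or, if there is none, any in-neighbor. This defines a forest rooted at the excited nodes.

Call the nodes of $\mathcal N_i$, and their samples $(j,t)$, *marked*. An unshielded marked node has no marked proper ancestor. The nearest marked proper ancestor of a shielded node $j$ is at distance $\operatorname{dep}(j)$. Hence a marked node is at distance at least $\ell_i$ from each of its marked proper ancestors.

For unexcited $j$, set

$$\Phi_j=\sum_{q=1}^Q\prod_{a=1}^dy_{j^-}^{\,t-\nu_{j,q,a}},$$

where all the delays $\nu_{j,q,a}$ are distinct powers of $4$, and $Q$ is chosen below. The $Q$ sets of $d$ samples in this sum are the *terms* of $(j,t)$. Two samples are *adjacent* if they are equal or lie in a common term. We use two properties.

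(a) Two terms that share two samples are the same term of the same sample.

(b) Given samples $x$ and $v$, at most one term of $x$ contains a sample adjacent to $v$.

Both follow from the fact that a sum of at most three powers of $4$ determines its summands. For (a), two shared samples give $\nu_1+\nu_2'=\nu_1'+\nu_2$ with $\nu_1\ne\nu_2$, so $\nu_1=\nu_1'$. For (b), adjacency expresses the time difference between $x$ and $v$ as $\nu+\nu'-\nu''$. Here $\nu$ belongs to the term of $x$, and $\nu',\nu''$ have the same indices $(j,q)$. Two such expressions give $\nu+\nu'+\bar\nu''=\bar\nu+\bar\nu'+\nu''$. Comparing the multisets of indices $(j,q)$ shows that $\nu$ and $\bar\nu$ belong to the same term.

*Choice of an input.* Let $H\ne0$ be a polynomial in marked samples of degree below $d^{\ell_i}$. Fix a monomial $\prod_{x\in A}y_x^{z_x}$ of $H$, with all $z_x>0$. Let $S$ be the smallest set of samples that contains $A$ and contains every sample having a term inside $S$. By (a), a set of $k$ samples contains at most $\binom k2$ terms. Going through the forest level by level, $|S|$ is therefore bounded in terms of $G$ and $d$, independently of $Q$.

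Start with $\Omega=S$. For each non-root sample of $A$, choose one of its terms containing no sample adjacent to the current $\Omega$, and add this term to $\Omega$. Do the same for every newly added non-root sample. The final size of $\Omega$ is bounded independently of $Q$. By (b), all the choices are possible once $Q$ exceeds this bound, which does not depend on $H$.

We obtain disjoint complete $d$-ary trees $\mathcal T_x$, $x\in A$, with $\mathcal T_x\cap S=\{x\}$. Their leaves are the samples of excited nodes in $\Omega$. Every term contained in $\Omega$ is either contained in $S$ or was chosen. Indeed, if it is not contained in $S$, the adjacency rule forces it to coincide with the last chosen term that meets it.

Assign independent variables to the leaves, and zero to all other samples of excited nodes. For a tree vertex $v$, let $\pi_v$ be the product of the leaves of its subtree. By induction in topological order, $y_v=0$ outside $\Omega$, $y_v=\pi_v$ on $\Omega\setminus S$, and

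$$y_x=\mathbf 1_A(x)\,\pi_x+\sum_{\substack{\tau\text{ term of }x\\ \tau\subseteq S}}\ \prod_{v\in\tau}y_v\qquad(x\in S). \tag{8}$$

Thus the outputs on $S$ are polynomials without constant term in $(\pi_x)_{x\in A}$. For marked $x$, substitute (8) repeatedly back to the nearest marked proper ancestor. This shows that all monomials of the sum in (8) have degree at least $d^{\ell_i}$ in $(\pi_x)_{x\in A}$. If there is no such ancestor, the sum is zero.

*A surviving coefficient.* We compute the coefficient of $\prod_{x\in A}\pi_x^{z_x}$ in $H(y)$. Suppose that a monomial of $H$ contributes to it. Its factors from $S$ give equal exponents to all the leaves of each tree, so its factors from $\Omega\setminus S$ must do the same.

If it has a factor in $\mathcal T_x\setminus\{x\}$, such factors must therefore cover all the leaves of $\mathcal T_x$. Each is marked and so covers at most a fraction $d^{-\ell_i}$ of them. This would require $d^{\ell_i}$ factors, which is impossible. All the factors thus lie in $S$.

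Since $\sum_xz_x<d^{\ell_i}$, the sums in (8) cannot contribute, and the monomial must be the one we fixed. Its coefficient is nonzero, so $H$ is not invisible. This proves equality as soon as $m\ge\max\nu_{j,q,a}$. ∎

*Proof of Theorem 1.* In case 1, shorten the disjoint paths so that only their first nodes are excited, and let every other node on them copy its predecessor. The outputs of $\mathcal N_i$ are then arbitrary, so $\omega_i(d,m)=\infty$. Case 2 is Proposition 4. Case 3 follows from Propositions 1 and 3. The constants can be taken to depend only on $G$ (and on $d$ in case 2), since there are finitely many choices of $i$ and $\mathcal N^e$. ∎

*Proof of Theorem 2.* An unexcited source or dource $j$ has an out-neighbor $i$ with $\mathcal N_j\subseteq\mathcal N_i$. For every network, $y_j^t-\Phi_j$ is then invisible at $i$ and has degree at most $d$. By Lemma 1, no network is identifiable.

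Conversely, suppose that all sources and dources are excited. A shielded in-neighbor of depth $1$ would be an unexcited dource, so $\ell_i\ge2$ whenever it is defined. For large $m$, Proposition 4 gives $\omega_i(d,m)\ge d^2$ at nodes with a shielded in-neighbor, and Proposition 2 gives the same at all other nodes with in-neighbors. Lemmas 1 and 2 complete the proof. ∎

## VII. Conclusions and future work

For generic fully measured polynomial DAGs with degree $d\geq2$, long memory and excited sources, we determined the degree at which missing vertex-disjoint paths first create an ambiguity. It is $d^{\ell_i}$ when an in-neighbor is shielded, and $\Theta(md^{\kappa_i}\log d)$ otherwise. With long memory and competing degrees below $d^2$, exactly the sources and dources must be excited.

The memory required in Proposition 2 is explicit and linear in the degree. The one required in Proposition 4, and hence in Theorem 2 for general DAGs, is much larger, and its optimal size remains open. The results concern exact identifiability, so the effect of noise is a separate question, as is the extension to networks with cycles.
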